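\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\score}{\operatorname{score}}
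\newcommand{\topk}{\textsc{Top-K}}

\title{The instance complexity of the top-$K$ ranking problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the search for instance-optimal ranking algorithms, we study how many noisy pairwise comparisons are needed to find the top $K$ of $n$ items. Every pair is compared $r$ times, non-actively, and the comparison probabilities form a strongly stochastically transitive (SST) matrix with entries bounded away from $0$ and $1$. Chen, Gopi, Mao and Schneider located the optimal value $r_{min}$ for a given instance within a factor $\tilde O(\sqrt n)$, and showed that the worst-case competitive ratio is $\tilde\Theta(\sqrt n)$. We determine $r_{min}$ for every instance, up to polylogarithmic factors, by a formula that can be evaluated in polynomial time. We then give one algorithm, with no knowledge of the matrix, whose competitive ratio is $\tilde O(\min\{(n\,r_{min})^{1/5},\sqrt n\})$, and we prove that this is optimal at every value of $r_{min}$. On instances that can be solved with $\tilde O(1)$ comparisons per pair, the optimal ratio is therefore $\tilde\Theta(n^{1/5})$. Our algorithm is not efficient. Under the planted clique conjecture, no polynomial-time algorithm improves on the exponent $1/2$, even on these instances.
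\end{abstract}
\newpage
\tableofcontents
\newpage

\section{Introduction}

Selecting the best $K$ of $n$ items from noisy pairwise comparisons is a basic task in crowdsourcing, search and tournament play. The strong stochastic transitivity (SST) model makes very few assumptions about the noise. It asks only that a better item be at least as likely as a worse one to beat any given opponent. Instances of this model differ enormously in difficulty, so one would like guarantees that hold instance by instance.

Chen, Gopi, Mao and Schneider \cite{CGMS17} proposed such a guarantee. Their benchmark $r_{min}(S)$ is the number of comparisons per pair needed by the best algorithm for the instance $S$. That algorithm may know all the comparison probabilities, and lacks only the assignment of ranks to items. They gave an algorithm that always succeeds with $\tilde O(\sqrt n)\cdot r_{min}(S)$ comparisons per pair, and proved that the factor $\sqrt n$ is needed in the worst case.

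Their work leaves two questions. The first is the value of the benchmark. Their bounds on $r_{min}(S)$ involve only rows $K$ and $K+1$ of the comparison matrix, and are a factor $\sqrt n$ apart. The gap has a real cause. These two rows may differ only against a few opponents. To exploit the difference one has to find those opponents, which may require finding \emph{their} informative opponents, and so on. The dependence can even be circular.

The second question is whether the $\sqrt n$ barrier applies at ordinary sample sizes. The hard instances of \cite{CGMS17} call for about $n^{3.5}$ comparisons of every pair, whereas a round robin supplies one. Progress here depends on the first question, because an analysis based on the two-row lower bound cannot beat $\sqrt n$ (Example~\ref{ex:corner}).

In this paper we answer both questions, up to polylogarithmic factors, for all SST matrices whose entries are bounded away from $0$ and $1$. This is the \emph{well-behaved regime} of \cite{CGMS17}, and it contains their hard instances. We define a quantity $\Gamma(S)$ that accounts for the circular dependence, and show that $r_{min}(S)=\tilde\Theta(1+1/\Gamma(S))$. We then find the price of not knowing the matrix at every sample size. If the best algorithm for $S$ needs $N=n\,r_{min}(S)$ comparisons per item, then
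\[
\tilde O\big(\min\{N^{6/5},\,N\sqrt n\}\big)
\]
comparisons per item suffice with no knowledge of $S$, and this cannot be improved. The ratio $\sqrt n$ is reached only when $r_{min}(S)$ is about $n^{3/2}$.

\subsection{Related Work}

Top-$K$ ranking has been studied in parametric models by Chen and Suh \cite{CS15} and many others. Shah and Wainwright \cite{SW18} analyze the algorithm that counts wins, without parametric assumptions. The closest work to ours is \cite{CGMS17}, whose model and benchmark we use. Instance-wise results are also known for active algorithms in more restrictive noise models \cite{CLM18,CMM20}. Guarantees that are a fixed power of the optimal sample size appear in the competitive testing of Acharya et al.\ \cite{ADJ11}.

A second line of work gives worst-case rates for estimating permuted monotone matrices \cite{SBGW17,MPW20,LM20,PCV23,PCV24}; see the survey \cite{CV25}. Building on Liu and Moitra \cite{LM20}, Pilliat, Carpentier and Verzelen \cite{PCV23} show that when the order of the columns is \emph{known}, the squared distance needed to order two monotone rows is about $\min\{n^{1/6}r^{-5/6},\sqrt n/r\}$. This rate is the source of our exponent $6/5$, and Lemma~\ref{lem:univ} and Theorem~\ref{thm:hard} adapt it to our setting. In the top-$K$ problem the column order is unknown and often cannot be learned. Our main work is to identify how much of it can be learned when the matrix is given, and to learn that much when it is not.

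Lee, Pernice, Rajaraman and Zadik \cite{LPRZ25} give a variational formula for the recoverable fraction of a general planted subgraph. Our formula is similar in spirit, but it has to decide the fate of two particular items. For computational hardness we use the standard reductions from planted clique \cite{MW15,HWX15,BBH18}. Shah, Balakrishnan and Wainwright \cite{SBW19} used planted clique to prove a related barrier for adaptive estimation of SST matrices.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

Items have \emph{labels} $i,j\in[n]$, which are visible, and \emph{ranks} $u,v\in[n]$, which are hidden. Rank $1$ is the best, and $\sigma(i)$ is the rank of label $i$.

\begin{definition}
A matrix $\bP\in[0,1]^{n\times n}$ is \emph{SST} if $\bP_{uv}+\bP_{vu}=1$ for all $u,v$, and its rows satisfy $\bP_1\ge\bP_2\ge\dots\ge\bP_n$ coordinatewise.
\end{definition}

It follows that each row is a nondecreasing sequence.

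\begin{definition}[\cite{CGMS17}]
An \emph{instance} of \topk\ is a triple $S=(n,k,\bP)$ with $1\le k<n$ and $\bP$ an SST matrix. A permutation $\sigma$ is drawn uniformly. An algorithm with $r$ samples receives $k$ and, for each ordered pair $(i,j)$, $r$ Bernoulli variables with mean $\bP_{\sigma(i)\sigma(j)}$, all independent. It succeeds if it outputs $\{i:\sigma(i)\le k\}$.
\end{definition}

If only unordered pairs are compared, sample complexities change by at most a factor of two. Let $r_{min}(S,A)$ be the least integer such that $A$ succeeds with probability at least $3/4$ whenever it has at least that many samples. Let $r_{min}(S)=\inf_A r_{min}(S,A)$. Note that $r_{min}(S)\ge1$.

Fix a constant $\delta\in(0,1/4]$. An instance is \emph{well-behaved} if all entries of $\bP$ lie in $[\delta,1-\delta]$. Constants may depend on $\delta$, and $n$ is always at least a sufficiently large constant. We write $L=\ln(en)$, and a tilde hides powers of $L$. Norms without a subscript are Euclidean, for matrices as well as vectors.

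We now define the quantity that governs the problem. A \emph{scale} is a power of two $b$ with $1\le b<2n$; there are at most $2L$ scales. Let $\cD_b$ be the partition of $[n]$ into consecutive intervals of length $b$, the last of which may be shorter.

\begin{definition}\label{def:gamma}
A \emph{resolution} is a vector $h\in[n]^n$. For $x\in\mathbb R^n$, let
\[
\norm{x}_h^2=\sum_{\text{scales }b}\ \sum_{I\in\cD_b}\frac1b\bigg(\sum_{u\in I:\ h_u\le b}x_u\bigg)^2 .
\]
An ordered pair of ranks $(u,v)$ is \emph{required} by $h$ if $|u-v|\ge h_u$ or $(u,v)=(k,k+1)$. Define
\[
\Gamma(S)=\max_h\ \min_{(u,v)\text{ required by }h}\ \norm{\bP_u-\bP_v}_h^2 .
\]
\end{definition}

One can read $h$ as the claim that the item of rank $u$ can be located to within $h_u$ places. If the claim is true, then $\norm{\bP_u-\bP_v}_h$ measures the part of the difference between two rows that a test can use. The required pairs are those that must be ordered to make the claim true and to find the top $k$. A finer resolution gives better tests, but it has more to justify.

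Taking $h\equiv n$ gives $\Gamma(S)\ge\norm{\bP_k-\bP_{k+1}}_1^2/(2n)$. So $\Gamma(S)=0$ only if $\bP_k=\bP_{k+1}$, in which case $r_{min}(S)=\infty$. We assume $\Gamma(S)>0$ from now on.

\begin{lemma}\label{lem:compute}
$\Gamma(S)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Start with $h\equiv1$. While some pair has $|u-v|\ge h_u$, take such a pair with the smallest $\norm{\bP_u-\bP_v}_h$ and increase $h_u$ by one. This takes at most $n^2$ steps. We claim that an optimal resolution is visited.

Let $h^*$ be optimal, and let $h$ be the last visited resolution with $h\le h^*$. The entries of a row difference all have the same sign, so $\norm{\bP_u-\bP_v}_h\ge\norm{\bP_u-\bP_v}_{h^*}$ for all $u,v$. In particular, $\norm{\bP_k-\bP_{k+1}}_h^2\ge\Gamma(S)$. If the process stops at $h$, no other pair is required. Otherwise the pair chosen at $h$ has $h_u=h^*_u$, so it is required by $h^*$ and has squared $h$-norm at least $\Gamma(S)$. Since it was the smallest, $h$ is optimal.
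\end{proof}

\section{Main Results}

Our first result identifies the sample complexity of each instance (it combines Lemma~\ref{lem:compute}, Theorem~\ref{thm:lb} and Corollary~\ref{cor:ub}).

\begin{theorem}\label{thm:main1}
For every well-behaved instance $S$ of \topk,
\[
\Omega\Big(\frac{1}{L^4\,\Gamma(S)}\Big)\le r_{min}(S)\le O\Big(L^2+\frac{L^9}{\Gamma(S)}\Big).
\]
Thus $r_{min}(S)=\tilde\Theta(1+1/\Gamma(S))$, and it can be approximated within a polylogarithmic factor in polynomial time.
\end{theorem}

The next two results determine the competitive ratio at every sample size (they restate Corollary~\ref{cor:ratio} and Theorem~\ref{thm:hard}).

\begin{theorem}\label{thm:main2}
There is an algorithm $A$ such that, for every well-behaved instance $S$ on $n$ items,
\[
r_{min}(S,A)\le \tilde O\Big(\min\big\{(n\,r_{min}(S))^{1/5},\sqrt n\big\}\Big)\cdot r_{min}(S).
\]
\end{theorem}

\begin{theorem}\label{thm:main3}
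For every algorithm $A$ and every integer $r\ge1$, there is a well-behaved instance $S$ on $n$ items with $r_{min}(S)\le r$ and
\[
r_{min}(S,A)\ge\Omega\Big(\min\big\{(nr)^{1/5},\sqrt n\big\}\Big)\cdot r .
\]
\end{theorem}

The algorithms behind Theorems~\ref{thm:main1} and~\ref{thm:main2} use exhaustive search. Under a standard assumption, polynomial time is impossible (Theorem~\ref{thm:clique}).

\begin{theorem}\label{thm:main4}
Assume the planted clique conjecture and fix $\gamma\in(0,1/2)$. There are explicit well-behaved instances $S_n$ with $r_{min}(S_n)=\tilde O(1)$ such that every polynomial-time algorithm $A$ has $r_{min}(S_n,A)\ge\tilde\Omega(n^{1/2-\gamma})$ for infinitely many $n$.
\end{theorem}

So on instances with $r_{min}(S)=\tilde O(1)$, the exponent of the optimal competitive ratio is $1/5$ for general algorithms and, conditionally, $1/2$ for efficient ones.

The upper bounds in terms of $\Gamma$ hold for all SST matrices. The lower bound in Theorem~\ref{thm:main1}, and with it Theorem~\ref{thm:main2}, uses the assumption that $S$ is well-behaved. We do not settle either question for probabilities that approach $0$ or $1$.

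The following example shows that $r_{min}(S)$ can lie anywhere in the range left open by \cite{CGMS17}.

\begin{example}\label{ex:corner}
Let $k\le q\le n/4$ and $\eps\le 1/4$. Each of the top $k$ items beats each of the bottom $q$ items with probability $\frac12+\eps$, and all other comparisons are fair. Then $\norm{\bP_k-\bP_{k+1}}^2=q\eps^2$, while
\[
\tfrac14\eps^2\max\{k,q^2/n\}\le\Gamma(S)\le2L\eps^2\max\{k,q^2/n\}.
\]
For the lower bound, take either $h\equiv n$, or $h=k$ on the top $k$ ranks, $h=q$ on the bottom $q$ ranks, and $h=n$ elsewhere. For the upper bound, suppose first that some $v>n-q$ has $h_v\le n/2$. The required pair $(v,v-h_v)$ differs only in the first $k$ columns, so its squared $h$-norm is at most $2Lk\eps^2$. If there is no such $v$, then $\norm{\bP_k-\bP_{k+1}}_h^2\le\sum_{b>n/2}q^2\eps^2/b\le4q^2\eps^2/n$.

With $q=\sqrt n$ and $\eps^2=1/q$, rows $k$ and $k+1$ are at distance $1$ for every $k\le\sqrt n$, but $r_{min}(S)=\tilde\Theta(\sqrt n/k)$.
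\end{example}

\subsection{Main Techniques and Overview}

In Section~\ref{sec:lb} we prove the lower bound of Theorem~\ref{thm:main1}. We approximate $\bP$ by a block matrix, trading squared error against the entropy of the partition. The block sizes of an optimal partition form a resolution whose distant pairs are well separated. The definition of $\Gamma$ then forces ranks $k$ and $k+1$ to be close. Next we reveal the block of every label and show that the posterior distribution of $\sigma$ remains spread out inside the blocks. For this we condition on the partial assignment that most violates spreadness, a step familiar from work on sunflowers \cite{ALWZ21}. The remaining labels are then spread, and monotonicity makes the gradient of the log-likelihood small in the directions that matter. Hence many other assignments are almost as likely, which is a contradiction.

In Section~\ref{sec:dom} we consider the problem of deciding which of two rows dominates the other, called \emph{domination} in \cite{CGMS17}. We assume there that the columns have been located up to the resolution $h$. When $\bP$ is unknown, we weight each column by an upper confidence bound on the difference between the rows, using multiscale confidence bands of the kind studied by D\"umbgen \cite{Dum03}.

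In Section~\ref{sec:boot} we remove the assumption that the columns have been located. If $t$ labels are still poorly located, then their ranks can be described with $O(t\log n)$ bits, and a correct guess yields progress on $\Omega(t)$ labels. We therefore search over guesses. The difficulty is that a large guess can overfit the data and fake progress on the few labels that matter. We prevent this by selecting guesses with the exponential mechanism of McSherry and Talwar \cite{MT07}, following the principle that private selection does not overfit \cite{DFH15}. After $O(\log^2n)$ rounds, every label is located up to a constant multiple of its resolution.

Finally, in Section~\ref{sec:hard} we prove Theorems~\ref{thm:main3} and~\ref{thm:main4}.

\section{Lower bounds on the sample complexity of top-$K$}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Every well-behaved instance $S$ satisfies $r_{min}(S)\ge\Omega(1/(L^4\Gamma(S)))$.
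\end{theorem}

In this section a \emph{partition} is a partition of $[n]$ into intervals, called \emph{blocks}. Given a partition, let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that averages over each block. A \emph{block matrix} is a matrix that is constant on each product of two blocks.

\begin{definition}
A partition is \emph{$\kappa$-flat} if the following hold.
\begin{enumerate}
\item[(F1)] $\norm{\Pi(\bP_{\min B}-\bP_{\max B})}^2\le\kappa$ for every block $B$.
\item[(F2)] Some block matrix $\bM$ satisfies $\sum_{u,v\in J}(\bP_{uv}-\bM_{uv})^2\le\kappa|J|$ for every set $J\subseteq[n]$.
\end{enumerate}
\end{definition}

We first construct a flat partition, and then show that ranks inside its blocks cannot be learned.

\subsection{Constructing a flat partition}

Let $\varphi(y)=y\ln y$, with $\varphi(0)=0$. For $0\le t\le y$ and $y>0$,
\begin{equation}\label{eq:phi}
t\ln y\le\varphi(y)-\varphi(y-t)\le t(1+\ln y).
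\end{equation}
Fix $\tau>0$. Choose a partition $\cB$ and a block matrix $\bM$ that minimize
\begin{equation}\label{eq:obj}
\norm{\bP-\bM}^2-\tau\sum_{B\in\cB}\varphi(|B|).
\end{equation}
Then $\bM=\Pi\bP\Pi$. In particular, $\bP-\bM$ is skew-symmetric, and $\bM$ equals $1/2$ on the diagonal blocks.

Put $x_u=\Pi\bP_u$ and $d(u,v)=\norm{x_u-x_v}$. The vectors $x_u$ are coordinatewise nonincreasing in $u$, so the $d$-diameter of an interval is the distance between its endpoints. The rows of $\bM$ indexed by a block $B$ all equal $c_B=\frac1{|B|}\sum_{u\in B}x_u$.

\begin{lemma}\label{lem:split}
If $u$ is an endpoint of a block $B$, then $\norm{x_u-c_B}^2\le\tau L$. Moreover, every $J\subseteq[n]$ satisfies $\sum_{u,v\in J}(\bP_{uv}-\bM_{uv})^2\le2\tau L|J|$.
\end{lemma}
\begin{proof}
Suppose that we split $t$ elements off the ends of blocks and make them singletons. By \eqref{eq:phi}, the second term of \eqref{eq:obj} increases by at most $\tau Lt$. By optimality, no block matrix for the new partition lowers the squared error by more than this.

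For the first claim, split off $u$ and replace row $u$ of $\bM$ by $x_u$. The error drops by $\norm{\bP_u-c_B}^2-\norm{\bP_u-x_u}^2=\norm{x_u-c_B}^2$.

For the second claim, let $J^+$ consist of the first $|J\cap B|$ elements of each block $B$, and let $J^-$ consist of the last $|J\cap B|$. Put $J^*=J^+\cup J^-$. Split off $J^*$ and replace $\bM$ by $\bP$ on $J^*\times J^*$. With $Q=\bP-\bM$, this shows that $\sum_{J^*\times J^*}Q_{uv}^2\le2\tau L|J|$. On each product of two blocks, $Q_{uv}$ is nonincreasing in $u$ and nondecreasing in $v$. Using skew-symmetry twice,
\[
\sum_{J\times J}Q_{uv}^2=2\sum_{J\times J}(Q_{uv})_+^2\le2\sum_{J^+\times J^-}(Q_{uv})_+^2\le\sum_{J^*\times J^*}Q_{uv}^2 .\qedhere
\]
\end{proof}

Lemma~\ref{lem:split} says that the blocks are not too large. The next lemma says that they are not too small.

\begin{lemma}\label{lem:move}
Let $\eps=\frac1{12}\sqrt{\tau/L}$. If $u$ lies in the block $B$ and $d(u,v)\le\eps$, then $|u-v|<421|B|$.
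\end{lemma}
\begin{proof}
Consider any two adjacent blocks $C,C'$, of sizes $a,a'$. Let $J$ be the $t\ge1$ elements of $C'$ nearest to $C$. Move $J$ to $C$, keeping the value of $\bM$ on each pair of blocks.

The fit on $J\times J$ is $1/2$ both before and after the move. By skew-symmetry, the squared error changes by
\[
2\sum_{y\in J}\sum_{z\notin J}\big[(\bP_{yz}-c_C(z))^2-(\bP_{yz}-c_{C'}(z))^2\big].
\]
The omitted terms, with $z\in J$, have a nonnegative sum. Indeed, $c_C$ is constant on $J$, and $c_{C'}=1/2$ on $J$ is the mean of $\bP$ on $J\times J$. So the change is at most $2\sum_{y\in J}\psi(y)$, where
\[
\psi(y)=\norm{\bP_y-c_C}^2-\norm{\bP_y-c_{C'}}^2=\norm{x_y-c_C}^2-\norm{x_y-c_{C'}}^2 .
\]
By optimality,
\begin{equation}\label{eq:move}
2\sum_{y\in J}\psi(y)\ge\tau\big[\varphi(a+t)-\varphi(a)-\varphi(a')+\varphi(a'-t)\big].
\end{equation}
We draw two conclusions.

\emph{(a) The diameter of $C\cup C'$ exceeds $\eps$.} Suppose not. We may assume $a'\le a$. Take $J=C'$. The left side of \eqref{eq:move} is at most $2t\eps^2$, and by \eqref{eq:phi} the right side is at least $\tau t\ln2$. This is impossible.

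\emph{(b) Let $y_0$ be the element of $C$ next to $C'$. If $J\cup\{y_0\}$ has diameter at most $\eps$, then $t\le20a$.} Apply \eqref{eq:move} and \eqref{eq:phi} to the move of $J$, and also to the move of $y_0$ from $C$ to $C'$:
\[
\frac2t\sum_{y\in J}\psi(y)\ge\tau\Big(\ln\frac{a+t}{a'}-1\Big),\qquad -2\psi(y_0)\ge\tau\Big(\ln\frac{a'}{a}-1\Big).
\]
By Lemma~\ref{lem:split}, $\norm{c_C-c_{C'}}\le2\sqrt{\tau L}+\eps\le3\sqrt{\tau L}$. So for $y\in J$,
\[
\psi(y)-\psi(y_0)=2\ip{x_y-x_{y_0}}{c_{C'}-c_C}\le6\eps\sqrt{\tau L}=\tau/2 .
\]
Adding the two inequalities gives $\ln(1+t/a)\le3$, which proves (b).

Now let $I$ be the interval with endpoints $u$ and $v$. Its diameter is at most $\eps$. Let $B_1,B_2$ be the next two blocks after $B$ in the direction of $v$, where they exist. By (a), $I\subseteq B\cup B_1\cup B_2$. By (b), $|I\cap B_1|\le20|B|$. If $I$ meets $B_2$, then it contains $B_1$, and (b) gives $|I\cap B_2|\le20|B_1|\le400|B|$. Hence $|I|\le421|B|$.
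\end{proof}

\begin{lemma}\label{lem:flat}
There is an $O(L^2\Gamma(S))$-flat partition in which $k$ and $k+1$ lie in the same block.
\end{lemma}
\begin{proof}
Choose $\tau$ so that $\eps^2=1684\,\Gamma(S)$. Then $\tau=O(L\Gamma(S))$. For $u$ in a block $B$ of $\cB$, set $h_u=\min\{n,421|B|\}$.

The least scale $b\ge h_u$ satisfies $|B|\le b\le842|B|$, so $B$ meets at most two intervals of $\cD_b$. For $x\ge0$, the terms of $\norm{x}_h^2$ at this scale that involve only coordinates in $B$ add up to at least $(\sum_{u\in B}x_u)^2/(2b)$. Summing over the blocks gives
\[
\norm{x}_h^2\ge\norm{\Pi x}^2/1684 .
\]
By Lemma~\ref{lem:move}, every pair with $|u-v|\ge h_u$ therefore has $\norm{\bP_u-\bP_v}_h^2>\Gamma(S)$. Since $\Gamma(S)$ is a maximum over resolutions, the remaining required pair must have $\norm{\bP_k-\bP_{k+1}}_h^2\le\Gamma(S)$. Thus $d(k,k+1)\le\eps$.

By Lemma~\ref{lem:split}, $\cB$ is $4\tau L$-flat. If $k$ and $k+1$ lie in different blocks $C,C'$, merge these blocks. The union has $d$-diameter at most $5\sqrt{\tau L}$. Projection onto a coarser partition does not increase norms, so (F1) holds with $\kappa=25\tau L$.

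For (F2), let $\bM'$ be obtained from $\bM$ by treating the elements of $C'$ as members of $C$. Then $\bM'-\bM$ is skew-symmetric, and it vanishes unless exactly one index is in $C'$. Each of its rows indexed by $C'$ has squared norm at most $\norm{c_C-c_{C'}}^2\le9\tau L$. So $\sum_{u,v\in J}(\bM'_{uv}-\bM_{uv})^2\le18\tau L|J|$, and (F2) holds for $\bM'$ with $\kappa=40\tau L$.
\end{proof}

\subsection{Flat partitions hide the ranking}

It is convenient to use Gaussian noise. Write $\bP^\sigma_{ij}=\bP_{\sigma(i)\sigma(j)}$. In the \emph{Gaussian model with precision $R$}, the algorithm observes $Y=\sqrt R\,\bP^\sigma+Z$, where $Z$ has independent standard normal entries.

The next lemma compares the likelihood at a point with the likelihood at a rotated point. It needs the gradient to be small only at the first of them. The proof uses the standard device of a Lipschitz extension; see, e.g., \cite{BNT17}.

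\begin{lemma}\label{lem:convex}
Let $F$ be a differentiable convex function on a Euclidean space. Let $y$ have density $e^F$ with respect to the standard Gaussian measure, and let $O$ be an orthogonal map. For $\eta,\lambda>0$,
\[
\Pr\big[\norm{\nabla F(y)}\le\eta\ \text{ and }\ F(y)-F(Oy)>\lambda\big]\le\exp\Big(\eta^2-\frac{\lambda^2}{16\eta^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $g$ be the supremum of the tangent planes of $F$ at the points where $\norm{\nabla F}\le\eta$. (If there are no such points, there is nothing to prove.) Then $g$ is $\eta$-Lipschitz, $g\le F$ everywhere, and $g=F$ at those points. For a standard Gaussian $z$, the probability in question is therefore at most
\[
\E\big[e^{g(z)}\mathbf 1\{g(z)-g(Oz)>\lambda\}\big]\le\big(\E e^{2g(z)}\big)^{1/2}\Pr[g(z)-g(Oz)>\lambda]^{1/2}.
\]
We have $\E g(z)\le\ln\E e^{F(z)}=0$, so $\E e^{2g(z)}\le e^{2\eta^2}$ by Fact~\ref{fact:gauss}. The function $g(z)-g(Oz)$ is $2\eta$-Lipschitz and has mean zero. So it exceeds $\lambda$ with probability at most $e^{-\lambda^2/(8\eta^2)}$.
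\end{proof}

For the rest of this section, fix a $\kappa$-flat partition in which $k$ and $k+1$ share a block. Assume that $R\kappa\le c_0/L$, where $c_0$ is a small absolute constant.

We tell the algorithm which block $B_i$ contains $\sigma(i)$, for every label $i$. This can only help it. After renaming the labels, $\sigma$ is uniform among the permutations that preserve each block. Let $\mu$ be its posterior distribution given $Y$. Since $\norm{\bP^\sigma}$ does not depend on $\sigma$, we have $\mu(\sigma)\propto\exp(\sqrt R\ip{\bP^\sigma}{Y})$.

An \emph{assignment} is a partial injection $\alpha$ from labels to ranks with $\alpha(i)\in B_i$. We identify it with the event that $\sigma$ extends $\alpha$. Call $\alpha$ \emph{diffuse} if
\[
\mu(\alpha)\ge n^{-2|\alpha|}\quad\text{and}\quad\mu(\sigma(j)=v\mid\alpha)\le\frac{2700}{|B_j|}\quad\text{for all }j\notin\dom\alpha\text{ and }v\in B_j .
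\]

\begin{lemma}\label{lem:swap}
With probability at least $1-2/n$, the following holds. For every diffuse $\alpha$ and every assignment $\alpha'$ with the same image, $\mu(\alpha')\ge e^{-|\alpha|/100}\mu(\alpha)$.
\end{lemma}
\begin{proof}
Fix assignments $\alpha,\alpha'$ of size $t\ge1$ with the same image, and let $D=\dom\alpha\cup\dom\alpha'$. Choose a block-preserving permutation $\pi$ that fixes every label outside $D$ and satisfies $\alpha\circ\pi=\alpha'$ on $\dom\alpha'$. Define
\[
(OY)_{ij}=Y_{\pi^{-1}(i)\pi^{-1}(j)},\qquad f(Y)=\ln\sum_{\sigma\text{ extends }\alpha}\exp\big(\sqrt R\ip{\bP^\sigma}{Y}\big),
\]
where the sum is over block-preserving $\sigma$. The map $\sigma\mapsto\sigma\circ\pi$ is a bijection from the extensions of $\alpha$ to those of $\alpha'$. Hence
\[
\mu(\alpha)/\mu(\alpha')=\exp\big(f(Y)-f(OY)\big).
\]
The function $f$ is convex, and $\nabla f(Y)=\sqrt R\,G$ with $G=\E_\mu[\bP^\sigma\mid\alpha]$.

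Suppose that $\alpha$ is diffuse. We show that $G$ is close to the following matrix, where $\bM$ comes from (F2):
\[
G^0_{ij}=\begin{cases}
G_{ij}&\text{if }i,j\notin D,\\
\E_\mu[\bP_{\min B_i,\,\sigma(j)}\mid\alpha]&\text{if }i\in D,\ j\notin D,\\
1-G^0_{ji}&\text{if }i\notin D,\ j\in D,\\
\text{the value of $\bM$ on }B_i\times B_j&\text{if }i,j\in D.
\end{cases}
\]
This matrix depends on a label in $D$ only through its block, so $OG^0=G^0$.

Let $i\in D$ and $\Delta=\bP_{\min B_i}-\bP_{\max B_i}\ge0$. For $j\notin D$, the SST property and diffuseness give
\[
0\le G^0_{ij}-G_{ij}\le\E_\mu[\Delta_{\sigma(j)}\mid\alpha]\le\frac{2700}{|B_j|}\sum_{v\in B_j}\Delta_v .
\]
By (F1), $\sum_{j\notin D}(G_{ij}-G^0_{ij})^2\le2700^2\kappa$. The transposed entries contribute the same amount. By Jensen's inequality and (F2),
\[
\sum_{i,j\in D}(G_{ij}-G^0_{ij})^2\le\E_\mu\Big[\sum_{u,v\in\sigma(D)}(\bP_{uv}-\bM_{uv})^2\ \Big|\ \alpha\Big]\le\kappa|D| .
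\]
Let $V$ be the orthogonal complement of the space of matrices fixed by $O$. Since $|D|\le2t$, the projection of $\nabla f(Y)$ onto $V$ has squared norm at most
\[
R\norm{G-G^0}^2\le 6\cdot2700^2\,c_0t/L=:\eta^2 .
\]

Let $\mathcal E$ be the event that $\alpha$ is diffuse and $\mu(\alpha')<e^{-t/100}\mu(\alpha)$. It is determined by $Y$. Given that $\sigma$ extends $\alpha$, the density of $Y$ with respect to the standard Gaussian measure is proportional to $e^f$. Condition also on the component of $Y$ orthogonal to $V$, and apply Lemma~\ref{lem:convex} in $V$ with $\lambda=t/100$. If $c_0$ is small enough, this gives $\Pr[\mathcal E\mid\alpha]\le n^{-6t}$. Therefore
\[
n^{-2t}\Pr[\mathcal E]\le\E[\mu(\alpha)\mathbf 1_{\mathcal E}]=\Pr[\alpha\cap\mathcal E]\le n^{-6t}.
\]
There are at most $n^{3t}$ pairs $(\alpha,\alpha')$ of size $t$. The total failure probability is at most $\sum_{t\ge1}n^{-t}\le2/n$.
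\end{proof}

\begin{lemma}\label{lem:spread}
On the event of Lemma~\ref{lem:swap}, every assignment satisfies $\mu(\alpha)\le\prod_{i\in\dom\alpha}3/|B_i|$.
\end{lemma}
\begin{proof}
Let $\alpha$ maximize $\mu(\alpha)\prod_{i\in\dom\alpha}|B_i|/3$, and suppose that the maximum exceeds $1$. Then $\mu(\alpha)\ge n^{-|\alpha|}$. Assigning one more label cannot increase the objective, so $\mu(\sigma(j)=v\mid\alpha)\le3/|B_j|$ for all $j\notin\dom\alpha$. Thus $\alpha$ is diffuse.

Since $a(a-1)\cdots(a-t+1)\ge(a/e)^t$, at least $\prod_{i\in\dom\alpha}|B_i|/e$ assignments have the same image as $\alpha$. These events are disjoint. By Lemma~\ref{lem:swap},
\[
1\ge\mu(\alpha)\prod_{i\in\dom\alpha}\frac{|B_i|}{e^{1.01}}\ge\mu(\alpha)\prod_{i\in\dom\alpha}\frac{|B_i|}{3},
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We first bound the success probability in the Gaussian model. Work on the event of Lemma~\ref{lem:swap}. Let $B$ be the block of $k$ and $k+1$. For distinct labels $i,j\in B$, let $\alpha_{ij}=\{i\mapsto k,\ j\mapsto k+1\}$.

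The assignments with $\mu(\alpha_{ij})<1/(100|B|^2)$ have total posterior mass at most $0.01$. Each of the others is diffuse, by Lemma~\ref{lem:spread} applied to assignments of size three. It therefore satisfies $\mu(\alpha_{ji})\ge e^{-0.02}\mu(\alpha_{ij})$.

Suppose that the algorithm outputs the set $X$. Its posterior probability of success is at most $z=\sum_{i\in X,\,j\notin X}\mu(\alpha_{ij})$. The reversed assignments are disjoint from these, so $z+e^{-0.02}(z-0.01)\le1$. This gives $z\le0.51$. So no algorithm succeeds with probability more than $0.51+2/n$.

By Lemma~\ref{lem:simulate}, $r$ samples of $S$ can be simulated, within total variation distance $1/n$, from the Gaussian model with $R=O(rL)$. By Lemma~\ref{lem:flat} we may take $\kappa=O(L^2\Gamma(S))$. The condition $R\kappa\le c_0/L$ then holds for all $r\le c/(L^4\Gamma(S))$, where $c>0$ is a constant. For these $r$, every algorithm succeeds with probability less than $3/4$.
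\end{proof}

\section{Domination with approximately located columns}\label{sec:dom}

In this section and the next, $S$ is any SST instance. We fix $\sigma$ and a resolution $h$ that attains $\Gamma=\Gamma(S)$. A pair of labels is \emph{required} if its pair of ranks is required by $h$.

A \emph{batch} consists of $s$ samples. We represent it by the matrix $Y$ of empirical winning frequencies. Its rows $Y_i$ are independent, with means $\bp_i=(\bP_{\sigma(i)\sigma(j)})_{j\in[n]}$. A \emph{test} is a nonnegative unit vector $w\in\mathbb R^n$. It \emph{separates} $i$ and $j$ by $|\ip{w}{\bp_i-\bp_j}|$. By the SST property, $\ip{w}{\bp_i}$ is nonincreasing in $\sigma(i)$ for every test. So a badly chosen test may be uninformative, but its mean never points the wrong way.

\begin{definition}
A \emph{window system} $W$ gives each label $i$ an interval $W_i\subseteq[n]$. It is \emph{fine} if $\sigma(i)\in W_i$ and $|W_i|\le8h_{\sigma(i)}$ for all $i$.

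A \emph{generator} $\cG$ maps a window system and a batch to a set of at most $n^3$ tests. It has \emph{power} $\lambda$ if the following holds for every fixed fine $W$. With probability at least $1-n^{-2}$, each required pair is separated by at least $\lambda$ by some test in $\cG(W,Y)$.
\end{definition}

For a scale $b$, let $V_b=\{j:|W_j|\le8b\}$. If $W$ is fine, then $V_b$ contains every label $j$ with $h_{\sigma(j)}\le b$. For ranks $u<v$ and $I\in\cD_b$, let
\[
z_I=\sum_{y\in I:\ h_y\le b}(\bP_{uy}-\bP_{vy})\ge0 .
\]
If $(u,v)$ or $(v,u)$ is required, then some scale $b$ satisfies
\begin{equation}\label{eq:scale}
\frac1b\sum_{I\in\cD_b}z_I^2\ge\frac{\Gamma}{2L}.
\end{equation}
The vectors constructed below are normalized to become tests, and are discarded if they are zero.

\subsection{Tests for a known matrix}

\begin{lemma}\label{lem:known}
There is a generator $\cG_S$, depending on $S$, with power $\sqrt{\Gamma/(34L)}$.
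\end{lemma}
\begin{proof}
For each $u<v$ and each scale $b$, output the vector with $w_j=\max\{z_I:I\in\cD_b,\ I\cap W_j\ne\emptyset\}$ for $j\in V_b$, and $w_j=0$ otherwise.

Let $W$ be fine. If $\sigma(j)\in I$ and $h_{\sigma(j)}\le b$, then $w_j\ge z_I$. Hence $\sum_jw_j(\bP_{u\sigma(j)}-\bP_{v\sigma(j)})\ge\sum_Iz_I^2$. A label in $V_b$ whose window meets $I$ has rank within $8b$ of $I$. There are at most $17b$ such labels, so $\norm w^2\le17b\sum_Iz_I^2$. Now apply \eqref{eq:scale}.
\end{proof}

\subsection{Tests for an unknown matrix}

We first record a bound on the width of confidence bands for a monotone sequence.

\begin{lemma}\label{lem:band}
Let $0\le x_1\le\dots\le x_N\le1$. Suppose that, for every $t$, the averages of $\hat x$ and $x$ over any $t$ consecutive indices differ by at most $\nu/\sqrt t$. From $\hat x$ and $\nu$ one can compute vectors $x^-\le x\le x^+$ with
\[
\norm{x^\pm-x}^2\le\min\{4N\nu^2,\ 65N^{1/3}\nu^{4/3}\}.
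\]
\end{lemma}
\begin{proof}
By symmetry it is enough to construct $x^+$. Let $x^+_m$ be the minimum of $1$ and the numbers $\frac1t(\hat x_m+\dots+\hat x_{m+t-1})+\nu/\sqrt t$ for $1\le t\le N-m+1$. Put $x_m=1$ for $m>N$. Then
\[
x_m\le x_m^+\le x_{m+t-1}+2\nu/\sqrt t\qquad\text{for all }t\ge1 .
\]
Taking $t=1$ gives the first bound.

For $y>0$, take $t=\lceil16\nu^2/y^2\rceil$. If $x^+_m-x_m>y$, then $x_{m+t-1}-x_m>y/2$. Since $\sum_m(x_{m+t-1}-x_m)\le t-1$, this happens for at most $32\nu^2/y^3$ indices $m$. So for every $y_0>0$,
\[
\norm{x^+-x}^2\le Ny_0^2+\int_{y_0}^\infty2y\cdot\frac{32\nu^2}{y^3}\,dy=Ny_0^2+\frac{64\nu^2}{y_0}.
\]
Take $y_0=(\nu^2/N)^{1/3}$.
\end{proof}

\begin{lemma}\label{lem:univ}
There is a generator $\cG_{band}$, depending only on $n$ and $s$, whose power on every instance is
\[
\Omega\bigg(\min\bigg\{\sqrt{\frac\Gamma L},\ \frac{\Gamma}{L\sqrt E}\bigg\}\bigg),\qquad\text{where } E=\min\Big\{\frac{nL}{s},\ n^{1/3}\Big(\frac Ls\Big)^{2/3}\Big\}.
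\]
\end{lemma}
\begin{proof}
For each scale $b$, list the labels of $V_b$ in increasing order of $\min W_j$. Cut the list into \emph{bins} of size $a=16b$. Complete the last bin with dummy columns, in which every mean and every observation equals $1$. We regard dummies as ranked after all labels.

Take either the odd-numbered or the even-numbered bins, and call them $G_1,\dots,G_N$. For labels $i,i'$, let $\hat x_m$ and $\hat y_m$ be the averages of $Y_i$ and $Y_{i'}$ over $G_m$. Compute $x^+$ and $y^-$ by the formulas of Lemma~\ref{lem:band}, with $\nu^2=5L/(as)$. Output the vector with $w_j=(x_m^+-y_m^-)_+$ for each label $j\in G_m$, and $w_j=0$ elsewhere. Over all scales, parities and pairs, this gives at most $4Ln^2\le n^3$ tests.

Now let $W$ be fine. We claim that if $j'$ comes at least two bins after $j$ in the full list, then $\sigma(j)<\sigma(j')$. Otherwise $\min W_{j'}\le\sigma(j')<\sigma(j)<\min W_j+8b$. All labels listed from $j$ to $j'$ then have ranks in $[\min W_j,\min W_j+16b)$. But there are more than $16b$ of them, which proves the claim.

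The claim has two consequences. First, the averages of any $\bp_i$ over $G_1,\dots,G_N$ are nondecreasing. Second, the labels of $V_b$ with rank in a given $I\in\cD_b$ occupy at most four bins. If they occupied five, then the ranks of a whole bin would lie between two elements of $I$.

An average over $t$ bins is an average of $tas$ independent variables in $[0,1]$. By Fact~\ref{fact:hoeffding}, it deviates by more than $\nu/\sqrt t$ with probability at most $2e^{-10L}$. So with probability at least $1-n^{-2}$, the hypothesis of Lemma~\ref{lem:band} holds for all rows, scales and parities. Assume that it does.

Let $i,i'$ be the labels of a required pair, with $\sigma(i)<\sigma(i')$, and let $b$ satisfy \eqref{eq:scale}. Since $\bp_i-\bp_{i'}\ge0$, the second consequence and Cauchy--Schwarz give
\[
\sum_{\text{bins }G}\Big(\sum_{j\in G}(\bp_i-\bp_{i'})_j\Big)^2\ge\frac14\sum_Iz_I^2 .
\]
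Choose the parity that carries at least half of the left side. Let $x\ge y$ be the corresponding bin averages of $\bp_i$ and $\bp_{i'}$. Then
\[
D:=a\norm{x-y}^2\ge\frac1{8a}\sum_Iz_I^2\ge\frac{\Gamma}{256L}.
\]
Since $x^+-y^-\ge x-y\ge0$, we have $\ip{w}{\bp_i-\bp_{i'}}\ge D$. Since $N\le n$ and $aN\le33n$, Lemma~\ref{lem:band} gives
\[
\norm w\le\sqrt a\,\big(\norm{x-y}+\norm{x^+-x}+\norm{y-y^-}\big)\le\sqrt D+O(\sqrt E).
\]
The normalized test therefore separates the pair by $\Omega(\min\{\sqrt D,D/\sqrt E\})$.
\end{proof}

\section{Reducing top-$K$ to domination}\label{sec:boot}

We now turn any generator into an algorithm for \topk. The reduction is not given a fine window system, and it does not know $h$. With $r$ samples, its parameters are
\[
\ell=\lceil6L^2\rceil,\qquad s=\Big\lfloor\frac{r}{3\ell+1}\Big\rfloor,\qquad\theta=\frac{15L}{\sqrt s},\qquad\Lambda=8(\ell+1)\theta,\qquad\beta=48L .
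\]

A \emph{hint} $H$ is a partial function from labels to ranks, and $|H|$ is the size of its domain. The window system $W^H$ is obtained from $W$ by replacing $W_i$ with $\{H(i)\}$ for each $i\in\dom H$. A \emph{family} is a set of hints that contains the empty hint. The reduction is Algorithm~\ref{alg:boot}. A maximum over an empty set of tests is $0$. If a window is ever empty, the algorithm may output anything.

\begin{algorithm}[ht]
\caption{The bootstrapping algorithm $\A_{boot}(\cG)$ for \topk}\label{alg:boot}
\begin{algorithmic}[1]
\STATE Divide the samples into $3\ell+1$ batches of size $s$. Let $\cT_0=\emptyset$.
\FOR{$m=1$ to $\ell$}
\STATE Take three unused batches $Y,Y',Y''$.
\STATE Write $i\succ j$ if $\ip{w}{Y_i-Y_j}>2\theta$ for some $w\in\cT_{m-1}$.
\STATE Let $W_i=\big[\,1+|\{j:j\succ i\}|,\ n-|\{j:i\succ j\}|\,\big]$.
\STATE Let $\hat d(i,j)=\max_{w\in\cT_{m-1}}|\ip{w}{Y_i-Y_j}|$.
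\STATE For $i\ne j$, let $\omega_{ij}=1/|\{j':\hat d(i,j')\le\hat d(i,j)+4\theta\}|$.
\STATE For each family $\cH$, let $\cT(\cH)=\bigcup_{H\in\cH}\cG(W^H,Y')$.
\STATE Say that $\cH$ \emph{covers} $(i,j)$ if $|\ip{w}{Y''_i-Y''_j}|\ge\Lambda-2\theta$ for some $w\in\cT(\cH)$. Let $\score(\cH)$ be the sum of $\omega_{ij}$ over the ordered pairs that $\cH$ covers.
\STATE Draw a family $\cH$ with probability proportional to $e^{\beta\score(\cH)}\prod_{H\in\cH}n^{-3|H|}$.
\STATE Let $\cT_m=\cT_{m-1}\cup\cT(\cH)$.
\ENDFOR
\STATE Define $\succ$ from $\cT_\ell$ and the last batch. Output the labels $i$ with $|\{j:i\succ j\}|\ge n-k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:boot}
If $s\ge1$ and $\cG$ has power $\Lambda$, then $\A_{boot}(\cG)$ succeeds with probability $1-O(L^2/n^2)$.
\end{theorem}

We measure progress with the quantities
\[
d_m(i,j)=\max_{w\in\cT_m}|\ip{w}{\bp_i-\bp_j}|,\qquad\rho_m=\Lambda-8m\theta,\qquad g_m(i)=|\{j:d_m(i,j)\le\rho_m\}| .
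\]
The count $g_m(i)$ is nonincreasing in $m$. By the SST property, $d_m(i,j')\le d_m(i,j)$ whenever $\sigma(j')$ lies between $\sigma(i)$ and $\sigma(j)$. Let
\[
U_m=\{i:g_{m-1}(i)>8h_{\sigma(i)}\}
\]
be the set of labels that are poorly located at the start of round $m$.

Call a test $w$ \emph{accurate} on a batch $Y$ if $|\ip{w}{Y_i-\bp_i}|\le\theta$ for all $i$. For fixed $w$ and $i$, Fact~\ref{fact:hoeffding} gives
\begin{equation}\label{eq:acc}
\Pr\big[|\ip{w}{Y_i-\bp_i}|>\theta\big]\le2e^{-2s\theta^2}=2e^{-450L^2}.
\end{equation}

\begin{lemma}\label{lem:round}
Assume the hypotheses of Theorem~\ref{thm:boot}. Condition on the first $m-1$ rounds, and suppose that $|\cT_{m-1}|\le n^6$. With probability $1-O(n^{-2})$, the following hold.
\begin{enumerate}
\item[(a)] Round $m$ adds at most $n^5$ tests.
\item[(b)] At least half of the labels $i\in U_m$ satisfy $g_m(i)\le g_{m-1}(i)/2$.
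\item[(c)] If $U_m=\emptyset$, then $d_m(i,j)\ge\Lambda$ for every required pair.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1: windows and weights.} By \eqref{eq:acc}, with probability at least $1-n^{-2}$ all tests in $\cT_{m-1}$ are accurate on $Y$. Fix such a batch $Y$. Then $|\hat d-d_{m-1}|\le2\theta$, and $i\succ j$ implies $\sigma(i)<\sigma(j)$. Hence $\sigma(i)\in W_i$ and
\[
|W_i|=|\{j:\hat d(i,j)\le2\theta\}|\le|\{j:d_{m-1}(i,j)\le4\theta\}|\le g_{m-1}(i).
\]
The set in the definition of $\omega_{ij}$ contains every label ranked between $i$ and $j$. So $\omega_{ij}\le1/|\sigma(i)-\sigma(j)|$, and therefore
\begin{equation}\label{eq:wup}
\sum_{j\ne i}\omega_{ij}\le2L,\qquad\sum_{j\ne i}\omega_{ji}\le2L .
\end{equation}
Every $j'$ in that set has $d_{m-1}(i,j')\le d_{m-1}(i,j)+8\theta$. Consequently
\begin{equation}\label{eq:wlow}
d_{m-1}(i,j)\le\rho_m\quad\Longrightarrow\quad\omega_{ij}\ge1/g_{m-1}(i).
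\end{equation}

\textbf{Step 2: the true hint.} Let $H^*$ be the restriction of $\sigma$ to $U_m$, and let $t=|U_m|$. By Step 1, $W^{H^*}$ is fine. With probability at least $1-n^{-2}$, the tests in $\cG(W^{H^*},Y')$ separate every required pair by at least $\Lambda$. Fix such a batch $Y'$. If $t=0$, then $H^*$ belongs to every family, which proves (c). The only randomness left is in $Y''$ and $\cH$.

\textbf{Step 3: the family is small.} We have $\sum_{H\ne\emptyset}n^{-3|H|}\le\sum_{a\ge1}n^{2a-3a}\le1$. So the sum of $\prod_{H\in\cH}n^{-3|H|}$ over the families with exactly $a$ nonempty hints is at most $1/a!$. By \eqref{eq:wup}, all scores lie in $[0,2nL]$. The normalizing constant is at least $1$, because of the family $\{\emptyset\}$. Thus
\[
\Pr[|\cH|>n^2]\le e^{2\beta nL}\sum_{a\ge n^2}\frac1{a!}\le n^{-2}.
\]
This proves (a).

\textbf{Step 4: the family does not overfit.} Fix a label $i$. Let $\cH'$ be drawn in the same way as $\cH$, but with the row $Y''_i$ replaced by zero. Then $\cH'$ is independent of $Y''_i$. By \eqref{eq:wup}, the replacement changes each score by at most $4L$. So, given $Y''$, the probability of each family changes by a factor of at most $e^{8\beta L}=e^{384L^2}$.

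Consider the event that a family has at most $n^2$ hints and that one of its tests has $|\ip{w}{Y''_i-\bp_i}|>\theta$. For $\cH'$ it has probability at most $2n^5e^{-450L^2}$, by \eqref{eq:acc}. For $\cH$ it therefore has probability at most $2n^5e^{-66L^2}$. By Step 3 and a union bound over $i$, all tests in $\cT(\cH)$ are accurate on $Y''$ with probability $1-O(n^{-2})$. In that case,
\begin{equation}\label{eq:cover}
\cH\text{ covers }(i,j)\quad\Longrightarrow\quad d_m(i,j)\ge\Lambda-4\theta>\rho_m .
\end{equation}

\textbf{Step 5: the family is almost as good as the true hint.} With probability at least $1-n^{-2}$, the tests in $\cG(W^{H^*},Y')$ are accurate on $Y''$. For such a batch $Y''$, every family that contains $H^*$ covers every required pair.

Call a family \emph{poor} if the required pairs that it fails to cover have total weight more than $t/8$. A poor family does not contain $H^*$, so none exists when $t=0$. When $t\ge1$, adding $H^*$ to a poor family multiplies its probability by at least $e^{\beta t/8}n^{-3t}\ge n^3$. This operation is injective, so $\cH$ is poor with probability at most $n^{-3}$.

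\textbf{Step 6: progress.} Suppose that \eqref{eq:cover} holds and that $\cH$ is not poor. For at least half of the labels $i\in U_m$, the uncovered required pairs $(i,j)$ have total weight at most $1/4$. Fix such an $i$, and consider the labels $j$ with $d_m(i,j)\le\rho_m$.

For fewer than $2h_{\sigma(i)}<g_{m-1}(i)/4$ of them, the pair $(i,j)$ is not required. For each of the others, $(i,j)$ is uncovered by \eqref{eq:cover}. Since $d_{m-1}\le d_m$, it has weight at least $1/g_{m-1}(i)$ by \eqref{eq:wlow}. So there are at most $g_{m-1}(i)/4$ of the others. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
By (a) and induction, the conclusions of Lemma~\ref{lem:round} hold in all rounds with probability $1-O(\ell/n^2)$. Let
\[
\Psi_m=\sum_i\max\Big\{0,\Big\lceil\log_2\frac{g_m(i)}{8h_{\sigma(i)}}\Big\rceil\Big\}.
\]
The nonzero terms of $\Psi_{m-1}$ are those with $i\in U_m$, and each is at most $\log_2n$. By (b),
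\[
\Psi_m\le\Psi_{m-1}-\frac{|U_m|}2\le\Big(1-\frac1{2\log_2n}\Big)\Psi_{m-1}.
\]
Since $\Psi_0<n^2$ and $\ell-1\ge4\ln n\log_2n$, the integer $\Psi_{\ell-1}$ is zero. So $U_\ell=\emptyset$.

By (c), some test in $\cT_\ell$ separates ranks $k$ and $k+1$ by at least $\Lambda>4\theta$. The same test separates each of the top $k$ labels from each of the other labels by at least as much. With probability at least $1-n^{-2}$, all tests in $\cT_\ell$ are accurate on the last batch. Then $\succ$ contains all these pairs and contains no incorrect pair, so the output is correct.
\end{proof}

\begin{corollary}\label{cor:ub}
Let $A=\A_{boot}(\cG_{band})$. Every SST instance $S$, with $\Gamma=\Gamma(S)$, satisfies
\[
r_{min}(S)\le O\Big(L^2+\frac{L^9}{\Gamma}\Big),\qquad
r_{min}(S,A)\le O(L^9)\cdot\Big(1+\frac1\Gamma+\min\Big\{\frac{\sqrt n}{\Gamma},\frac{n^{1/5}}{\Gamma^{6/5}}\Big\}\Big).
\]
\end{corollary}
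\begin{proof}
We have $\Lambda^2=O(L^6/s)$. Let $C$ be a large constant. By Lemma~\ref{lem:known}, $\cG_S$ has power $\Lambda$ whenever $s\ge CL^7/\Gamma$. By Lemma~\ref{lem:univ}, so does $\cG_{band}$ if in addition $\Gamma^2\ge CL^8E/s$. The latter condition holds if either $s\ge CL^{9/2}\sqrt n/\Gamma$ or $s\ge CL^{26/5}n^{1/5}\Gamma^{-6/5}$. Now apply Theorem~\ref{thm:boot}, which uses $O(L^2)$ batches.
\end{proof}

\begin{corollary}\label{cor:ratio}
The algorithm $A=\A_{boot}(\cG_{band})$ satisfies, on every well-behaved instance $S$,
\[
r_{min}(S,A)\le O(L^{14})\cdot\min\big\{(n\,r_{min}(S))^{1/5},\sqrt n\big\}\cdot r_{min}(S).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lb} gives $1/\Gamma\le O(L^4)\,r_{min}(S)$. Substitute this in Corollary~\ref{cor:ub} and use $r_{min}(S)\ge1$.
\end{proof}

\begin{remark}
The algorithm $A$ uses $k$ only in its last line, and its failure probability allows a union bound over $k$. So one run is competitive for all $k$ at once. In particular, suppose that some algorithm recovers the entire ranking for a well-behaved $\bP$ from $r$ samples, with probability $3/4$. Then the final relation $\succ$ recovers it from $\tilde O(\min\{(nr)^{1/5},\sqrt n\})\cdot r$ samples.
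\end{remark}

\section{Hardness of top-$K$}\label{sec:hard}

\subsection{A hard distribution for every sample size}

We hide a sparse difference between two staircase rows, as in \cite{CGMS17}, with steps whose width matches the two-row rate of \cite{PCV23}. The other rows are chosen so that the steps can be located from $r$ samples.

\begin{theorem}\label{thm:hard}
For every algorithm $A$ and every integer $r\ge1$, there is an instance $S$ on $n$ items, with $k=1$ and all entries in $[\frac14,\frac34]$, such that $r_{min}(S)\le r$ and $r_{min}(S,A)\ge\Omega(\min\{(nr)^{1/5},\sqrt n\})\cdot r$.
\end{theorem}

Let
\[
m=\Big\lfloor\min\Big\{\frac n2,\frac{(nr)^{2/5}}{25}\Big\}\Big\rfloor,\qquad b=\Big\lfloor\frac{n-2}m\Big\rfloor,\qquad\eps^2=\frac{16}{rb\sqrt m}.
\]
Since $b\ge n/(3m)$ and $m^{5/2}\le nr/3125$, we have $\eps\le1/(8m)$. Let $B_1,\dots,B_m$ be consecutive intervals of $b$ ranks, starting at rank $3$.

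For $\xi\in\{0,1\}^m$, define an instance $S_\xi$ with $k=1$ as follows. Put $\bP_{12}=\frac12$, and $\bP_{uv}=\frac58$ for $3\le u<v$. For $v\in B_a$, put
\[
\bP_{2v}=\frac58+\frac{a-1}{8m},\qquad\bP_{1v}=\bP_{2v}+\eps\xi_a .
\]
For ranks $v$ after $B_m$, put $\bP_{1v}=\bP_{2v}=\frac34$. The other entries follow from $\bP_{uv}+\bP_{vu}=1$. Every row is nondecreasing, so $\bP$ is SST. Call $\xi$ \emph{typical} if it has at least $\sqrt m/2$ ones.

\begin{lemma}\label{lem:easy}
If $\xi$ is typical, then $r_{min}(S_\xi)\le r$.
\end{lemma}
\begin{proof}
Let $Y$ be the matrix of winning frequencies in $r$ samples, and sort the labels by decreasing row sum. By Fact~\ref{fact:hoeffding}, with probability $1-o(1)$ every row sum is within $\sqrt{nL/r}$ of its mean.

The means for ranks $2$ and $3$ differ by at least $b(m-1)/16\ge n/96$. So the two best labels $i,i'$ take the first two positions. The means for ranks $3\le u<v$ differ by at least $(v-u)/4$. So every other label is placed within $8\sqrt{nL/r}$ of its rank. This is at most $b/4$, because $b\ge8n^{1/10}\sqrt{n/r}$.

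Let $J$ be the set of labels placed in the intervals $B_a$ with $\xi_a=1$. At least half of them have their true rank in these intervals. The order of the labels other than $i,i'$ is determined by their own rows, so it is independent of $Y_i$ and $Y_{i'}$. Choose between $i$ and $i'$ by the sign of $\sum_{j\in J}(Y_{ij}-Y_{i'j})$. The mean of this sum has the correct sign and has absolute value at least $\eps|J|/2$. By Fact~\ref{fact:hoeffding}, the total error probability is at most $\exp(-r\eps^2|J|/4)+o(1)\le e^{-2}+o(1)<1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Draw the $\xi_a$ independently with mean $m^{-1/2}$. Give $A$ exactly $r'=\lfloor r\sqrt m/16000\rfloor$ samples, so that $r'b\eps^2\le10^{-3}$. Reveal the labels of ranks $3,\dots,n$. Two equally likely hypotheses remain.

For $\xi=0$, the data have the same law $Q_0$ under both hypotheses. Under either hypothesis, the bit $\xi_a$ affects its own set of $2r'b$ comparisons. When $\xi_a=1$, each of these has $\chi^2$-divergence at most $6\eps^2$ from its law under $Q_0$. By Fact~\ref{fact:chi}, the law $Q$ of the data, averaged over $\xi$, satisfies
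\[
\chi^2(Q\,\|\,Q_0)\le\Big(1+\frac{(1+6\eps^2)^{2r'b}-1}{m}\Big)^m-1\le\exp(e^{0.012}-1)-1<0.013 .
\]
So both hypotheses are within total variation distance $0.06$ of $Q_0$. It follows that $A$ succeeds with probability at most $0.56$, on average over $\xi$.

For large $n$, $\xi$ is typical with probability at least $0.9$. So there is a typical $\xi$ on which $A$ succeeds with probability at most $0.56/0.9<3/4$. This instance has $r_{min}(S_\xi,A)\ge r'+1\ge r\sqrt m/16000$, and Lemma~\ref{lem:easy} completes the proof.
\end{proof}

\subsection{Hardness for polynomial-time algorithms}

Fix $\gamma\in(0,1/2)$ and let $k=\lceil n^{1/2-\gamma}\rceil$. We use the following consequence of the planted clique conjecture. If a random $2k$-clique is planted in $G(n,1/2)$, then no randomized polynomial-time algorithm finds a $k$-clique with probability at least $1/2$ for all large $n$.

\begin{theorem}\label{thm:clique}
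Let $S_n$ be the instance of Example~\ref{ex:corner} with $q=k$ and $\eps=k^{-1/2}$. Then $r_{min}(S_n)=O(L^9)$. Under the assumption above, every algorithm $A$ that runs in time polynomial in $n$ and $r$ has $r_{min}(S_n,A)\ge\Omega(k/L)$ for infinitely many $n$.
\end{theorem}
\begin{proof}
Example~\ref{ex:corner} gives $\Gamma(S_n)\ge1/4$, so the first claim follows from Corollary~\ref{cor:ub}.

Suppose that $A$ succeeds for all large $n$ with $r=\lfloor ck/L\rfloor$ samples, where $c$ is a small constant. Let $Q_0$ and $Q_1$ be the laws of $2r$ independent bits with means $\frac12$ and $\frac12+\eps$. On a string with $y$ ones, $\ln(Q_1/Q_0)\le4\eps(y-r)$. By Fact~\ref{fact:hoeffding}, the event $Q_1/Q_0\le3/2$ has $Q_1$-probability at least $1-n^{-3}$. Let $Q_1'$ be $Q_1$ conditioned on this event. Then $2Q_0-Q_1'$ is a probability distribution. Both laws depend only on $y$, so they can be sampled in polynomial time with negligible error.

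Given the graph, color each vertex red or blue uniformly at random. For red $i$ and blue $j$, there are $2r$ comparisons between $i$ and $j$. Draw the indicators that $i$ wins them from $Q_1'$ if $ij$ is an edge, and from $2Q_0-Q_1'$ otherwise. Use fair coins for all other comparisons. A pair that is not contained in the planted clique then has law exactly $Q_0$.

With probability at least $1/(2k+1)$, exactly $k$ clique vertices are red. Given this event, the data are within total variation distance $O(1/n)$ of $r$ samples of $S_n$, with the red clique vertices as the top $k$ items. So $A$ outputs a $k$-clique with conditional probability at least $0.74$. By Markov's inequality, this conditional probability is at least $0.2$ for at least two thirds of the planted graphs.

Repeat the procedure $n$ times, and check whether each output is a clique. This finds a $k$-clique with probability at least $2/3-o(1)$, contradicting the assumption.
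\end{proof}

\begin{thebibliography}{CGMS17}

\bibitem[ADJ$^+$11]{ADJ11} J.~Acharya, H.~Das, A.~Jafarpour, A.~Orlitsky, and S.~Pan. Competitive closeness testing. In \emph{COLT}, 2011.

\bibitem[ALWZ21]{ALWZ21} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 2021.

\bibitem[BBH18]{BBH18} M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BNT17]{BNT17} S.~Bobkov, P.~Nayar, and P.~Tetali. Concentration properties of restricted measures with applications to non-Lipschitz functions. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.

\bibitem[CGMS17]{CGMS17} X.~Chen, S.~Gopi, J.~Mao, and J.~Schneider. Competitive analysis of the top-$K$ ranking problem. In \emph{SODA}, 2017. arXiv:1605.03933. Journal version in \emph{IEEE Transactions on Information Theory}, 64, 2018.

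\bibitem[CGS11]{CGS11} L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[CLM18]{CLM18} X.~Chen, Y.~Li, and J.~Mao. A nearly instance optimal algorithm for top-$k$ ranking under the multinomial logit model. In \emph{SODA}, 2018.

\bibitem[CMM20]{CMM20} V.~Cohen-Addad, F.~Mallmann-Trenn, and C.~Mathieu. Instance-optimality in the noisy value- and comparison-model. In \emph{SODA}, 2020. arXiv:1806.08182.

\bibitem[CS15]{CS15} Y.~Chen and C.~Suh. Spectral MLE: Top-$K$ rank aggregation from pairwise comparisons. In \emph{ICML}, 2015.

\bibitem[CV25]{CV25} A.~Carpentier and N.~Verzelen. Statistical and computational challenges in ranking. arXiv:2512.21111, 2025.

\bibitem[DFH$^+$15]{DFH15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

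\bibitem[D\"um03]{Dum03} L.~D\"umbgen. Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9, 2003.

\bibitem[HWX15]{HWX15} B.~Hajek, Y.~Wu, and J.~Xu. Computational lower bounds for community detection on random graphs. In \emph{COLT}, 2015.

\bibitem[LM20]{LM20} A.~Liu and A.~Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. In \emph{COLT}, 2020.

\bibitem[LPRZ25]{LPRZ25} D.~Z. Lee, F.~Pernice, A.~Rajaraman, and I.~Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723, 2025.

\bibitem[MPW20]{MPW20} C.~Mao, A.~Pananjady, and M.~J. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. \emph{Annals of Statistics}, 48, 2020.

\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[MW15]{MW15} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Annals of Statistics}, 43, 2015.

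\bibitem[PCV23]{PCV23} E.~Pilliat, A.~Carpentier, and N.~Verzelen. Optimal permutation estimation in crowd-sourcing problems. \emph{Annals of Statistics}, 51, 2023. arXiv:2211.04092.

\bibitem[PCV24]{PCV24} E.~Pilliat, A.~Carpentier, and N.~Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. In \emph{SODA}, 2024. arXiv:2310.01133.

\bibitem[SBGW17]{SBGW17} N.~B. Shah, S.~Balakrishnan, A.~Guntuboyina, and M.~J. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. \emph{IEEE Transactions on Information Theory}, 63, 2017.

\bibitem[SBW19]{SBW19} N.~B. Shah, S.~Balakrishnan, and M.~J. Wainwright. Feeling the Bern: Adaptive estimators for Bernoulli probabilities of pairwise comparisons. \emph{IEEE Transactions on Information Theory}, 65, 2019.

\bibitem[SW18]{SW18} N.~B. Shah and M.~J. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. \emph{Journal of Machine Learning Research}, 18, 2018.

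\end{thebibliography}

\appendix
\section{Probability Preliminaries}

This appendix collects the standard tools used above. For the first two facts, see \cite{BLM13}.

\begin{fact}[Hoeffding's inequality]\label{fact:hoeffding}
Let $X$ be a sum of independent random variables that take values in intervals of lengths $a_1,a_2,\dots$. For $t\ge0$, $\Pr[X-\E X\ge t]\le\exp(-2t^2/\sum_ia_i^2)$.
\end{fact}

\begin{fact}[Gaussian concentration]\label{fact:gauss}
Let $z$ be a standard Gaussian vector and let $g$ be $\eta$-Lipschitz. For $t\ge0$,
\[
\E e^{t(g(z)-\E g(z))}\le e^{t^2\eta^2/2}\qquad\text{and}\qquad\Pr[g(z)-\E g(z)\ge t]\le e^{-t^2/(2\eta^2)}.
\]
\end{fact}

\begin{fact}\label{fact:chi}
Let $\chi^2(Q\,\|\,Q_0)=\sum_x(Q(x)-Q_0(x))^2/Q_0(x)$. The total variation distance between $Q$ and $Q_0$ is at most $\frac12\sqrt{\chi^2(Q\,\|\,Q_0)}$. The quantity $1+\chi^2$ is multiplicative for product distributions, and $\chi^2(pQ+(1-p)Q_0\,\|\,Q_0)=p^2\chi^2(Q\,\|\,Q_0)$.
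\end{fact}

\begin{fact}[{\cite[Chapter 7]{CGS11}}]\label{fact:llt}
The binomial distribution with parameters $r$ and $p$ is within total variation distance $O(1/\sqrt{rp(1-p)})$ of an $N(rp,rp(1-p))$ variable rounded to the nearest integer.
\end{fact}

\begin{lemma}\label{lem:simulate}
There is a constant $C=C(\delta)$ with the following property. Let $r\ge1$ and $R=CrL$. There is a randomized map that, for every $p\in[\delta,1-\delta]$, turns an $N(p,1/R)$ variable into $r$ independent Bernoulli variables with mean $p$, up to total variation distance $n^{-3}$.
\end{lemma}
\begin{proof}
The mean of a Gaussian sample of known variance is a sufficient statistic. So for any $t$, the input can be turned into $t$ independent $N(p,t/R)$ variables without knowing $p$.

Suppose that $r\le n^8$. Take $t=r$, clip each variable to $[0,1]$, and flip a coin with that bias. Clipping changes the mean by at most $e^{-\delta^2CL/2}$, which is at most $n^{-11}$ for large $C$. The total error is at most $n^{-3}$.

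Suppose that $r>n^8$. Take $t=2$, and call the variables $G_1,G_2$. Let $\hat p$ be $G_1$ clipped to $[\delta,1-\delta]$. Add to $rG_2$ a fresh centered Gaussian of variance $r\hat p(1-\hat p)-2r^2/R$, which is positive for large $C$. Given $G_1$, the result has law $N(rp,r\hat p(1-\hat p))$. This is within total variation distance $O(|\hat p-p|)$ of $N(rp,rp(1-p))$, and $\E|\hat p-p|=O(r^{-1/2})$. Round the result to the nearest integer in $[0,r]$, and output a uniformly random string with that many ones. By Fact~\ref{fact:llt}, the total error is $O(r^{-1/2})\le n^{-3}$.
\end{proof}

\end{document}
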